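\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\Hot}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[]{Multigrid Methods of Linear Complexity for Fractional Sobolev Spaces on Arbitrary Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interface problems call for preconditioners for fractional powers of a discrete Laplacian, of either sign, and for weighted sums of such powers. We construct them without a mesh hierarchy and for arbitrary positive coefficients. Let $A$ be a positive definite weighted graph Laplacian on $n$ vertices with arbitrary vertex masses, and fix $0<\sigma<1$. One algebraic multigrid hierarchy of total size $O(n)$ yields operators spectrally equivalent to $A^s$ for all $|s|\le\sigma$, to all positive combinations of these powers, and to their inverses. Only the smoothers depend on the function of $A$. Polynomial smoothers improve the equivalence constants to $1\pm\delta$, and apply every normalized Mikhlin multiplier of $A$ with error $\delta$, in $O(n\delta^{-C})$ operations. All constants depend on $\sigma$ alone. A randomized algorithm builds the hierarchy in time linear in the number of nonzeros, up to a factor polynomial in $1/\delta$ and in the logarithms of $n$ and of the condition number.
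\end{abstract}
\maketitle

\section{Introduction}

When two physical models are joined along an interface by a Lagrange multiplier, the natural norm of the multiplier has fractional order. A block preconditioner for the coupled system must then invert, approximately, a function of the interface Laplacian $A$. Three typical functions are
\begin{equation}\label{eq:models}
c_1I+c_2A^{-1/2},\qquad c_1I+c_2A^{1/2},\qquad c_1A^{-1/2}+c_2A^{1/2}.
\end{equation}
The first two come from the cardiac cell model considered in \cite{BKM}, and the third from Darcy--Stokes flow \cite{HKM}. The parameters $c_1,c_2>0$ vary over many orders of magnitude.

B\ae rland, Kuchta and Mardal \cite{BKM} showed that the additive multigrid method of \cite{BPX} becomes a preconditioner for $A^s$, $0\le s\le1$, after a change of smoothers. Their analysis needs nested quasi-uniform meshes, and their bound grows with the number of levels. Negative exponents are treated by a product of operators, under an additional mapping assumption. In applications, however, the interface may be a branching network or an unstructured surface with rough coefficients. We ask whether the principle of \cite{BKM} survives with no geometric hypothesis at all. Does every weighted graph carry a single hierarchy of linear size on which the smoothers alone select the function of $A$?

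Three groups of earlier results bear on this question. Geometric multilevel methods go back to \cite{BPV}, and now cover positive orders \cite{BNWX,FMP} and negative orders \cite{Baerland,Fuhrer,SvV}. They depend on a refinement structure, and the constants depend on the geometry and the coefficients. Rational approximation \cite{BP,BHKMZ} needs no such structure and handles \eqref{eq:models}. It uses a number of shifted solves, each of full size, that grows logarithmically with the condition number $\kappa$. The graph algorithms for matrix powers in \cite{CCLPT} likewise lose logarithmic factors, and the polynomial filters of \cite{HVG} have a degree that grows with $\kappa$.

The closest results form the third group. Every graph Laplacian has a spectral approximation with $O(n)$ entries \cite{BSS}, and an approximate inverse that can be applied in $O(n)$ operations \cite{LPS}. For $0<s<1$ the matrix of $A^s$ is again a graph Laplacian, so these theorems already cover one fixed power and its inverse. That construction has to be repeated for each $s$. It does not apply to a function such as the third in \eqref{eq:models}, whose matrix in general has off-diagonal entries of both signs.

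We answer the question affirmatively for exponents in any compact subinterval of $(-1,1)$. Let $\mat A$ be a symmetric positive definite $n\times n$ matrix with nonpositive off-diagonal entries and nonnegative row sums. Let $\mat M$ be a positive diagonal matrix, put $A=\mat M^{-1}\mat A$, and fix $0<\sigma<1$. We construct prolongations $P_k$, with products $I_k=P_0\cdots P_{k-1}$, such that
\begin{equation}\label{eq:introB}
B_f=\sum_k I_kR_kI_k^*,\qquad R_k=f(\lambda_k)(I-P_kP_k^*),
\end{equation}
is spectrally equivalent to $f(A)$ for every positive $f$ with $|xf'(x)|\le\sigma f(x)$. Here $\lambda_k$ is a geometric sequence, so $f$ enters through one scalar per level. One application costs $O(n)$ operations. The constants in both statements depend only on $\sigma$ (Theorem~\ref{thm:main}). The admissible functions include $x^s$ for $|s|\le\sigma$ and, when $\sigma\ge1/2$, the inverses of all the operators in \eqref{eq:models}.

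The hierarchy gives more than preconditioners. With polynomial smoothers and $O(n\delta^{-C})$ operations we obtain
\[
(1-\delta)f(A)\le B_f\le(1+\delta)f(A)
\]
for the same functions. We also obtain $\norm{B_f-f(A)}\le\delta$ whenever $|f(x)|\le1$ and $|xf'(x)|\le1$ (Theorem~\ref{thm:sharp}). The setup takes $\nnz(\mat A)$ operations, up to a factor polynomial in $\log(n\kappa)$ and $1/\delta$ (Theorem~\ref{thm:setup}).

We do not obtain bounds that are uniform as $\sigma\to1$. The endpoints $s=\pm1$, taken individually, are the cases treated in \cite{BSS,LPS}. Operations are counted in exact arithmetic, the constants have not been optimized, and we report no numerical experiments.

As in \cite{LPS}, we alternate elimination and sparsification. The new difficulty is that vertices must be eliminated in order of frequency. The levels then need not shrink geometrically, so we can afford neither to visit every vertex on every level nor to make the sparsification errors summable. We instead measure these errors in a norm that contains a fractional term. A level then costs a weighted count of the nearby eigenvalues, and these counts add up to $O(n)$. A fixed error per level only lowers the smoothness of the coarse basis functions slightly.

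Section~\ref{sec:prelim} collects notation and two lemmas. Section~\ref{sec:abstract} reduces the analysis of \eqref{eq:introB} to three assumptions, and Section~\ref{sec:hier} constructs a hierarchy that satisfies them. Polynomial smoothers are the subject of Section~\ref{sec:sharp}, the setup that of Section~\ref{sec:impl}, and finite elements that of Section~\ref{sec:fem}.

\section{Notation and preliminaries}\label{sec:prelim}

Let $\N$ be a set of $n$ vertices and let $o$ be an additional ground vertex, at which all functions vanish. A \emph{graph form} on $V=\R^{\N}$ is a bilinear form
\[
a(u,v)=\sum_{\{x,y\}\subset\N\cup\{o\}}w_{xy}(u_x-u_y)(v_x-v_y),\qquad w_{xy}\ge0.
\]
We write $w(x,S)=\sum_{y\in S}w_{xy}$, and $d_x=w(x,\N\cup\{o\})$ for the degree of $x$. The matrices $\mat A$ of the introduction are exactly the matrices of positive definite graph forms. We fix such a form $a$, masses $m_x>0$, and the inner product $(u,v)=\sum_xm_xu_xv_x$ with norm $\norm\cdot$. The operator $A$ is defined by $(Au,v)=a(u,v)$. After scaling, its spectrum lies in $[1,\kappa]$.

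For a symmetric form $b$ we abbreviate $b(u)=b(u,u)$. If $|b(u)|\le c(u)$ for all $u$, with $c$ a semidefinite form, then $|b(u,v)|^2\le c(u)c(v)$. We use this without comment.

Throughout, $0<\sigma<1$ is fixed, and
\[
\alpha=\tfrac12(1+\sigma),\qquad\theta=\tfrac12(1+\alpha),
\]
so that $\sigma<\alpha<\theta<1$ and $\theta>1/2$. The letter $C$ and the constants implied by $\simeq$ depend at most on $\sigma$, unless stated otherwise.

\subsection{Discrete fractional Sobolev spaces}
We set $\norm u_s^2=(A^su,u)$ and $\psi(x)=\min\{x,1/x\}$. Let $\F_\sigma$ be the class of positive functions on $(0,\infty)$ with
\[
g(y)\le\psi(x/y)^{-\sigma}g(x),\qquad x,y>0.
\]
Equivalently, $g$ is locally Lipschitz and $|xg'(x)|\le\sigma g(x)$ almost everywhere. The class contains $x^s$ for $|s|\le\sigma$. It is closed under positive combinations, reciprocals and geometric means. If $t_k$ is a geometric sequence with ratio $3/4$ and $\sigma'>\sigma$, summing two geometric series gives
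\begin{equation}\label{eq:sum}
\sum_kg(t_k)\psi(x/t_k)^{\sigma'}\le C(\sigma,\sigma')\,g(x),\qquad g\in\F_\sigma .
\end{equation}

\begin{lemma}\label{lem:min}
If $0\le Z\le g_1(A)$ and $Z\le g_2(A)$, then $Z\le2\min\{g_1,g_2\}(A)$.
\end{lemma}
\begin{proof}
Split $u=u_1+u_2$, where $u_1$ is the spectral component on which $g_1\le g_2$. Then use $(Zu,u)\le2(Zu_1,u_1)+2(Zu_2,u_2)$.
\end{proof}

\subsection{Sparsification}
We need a version of \cite{BSS} in which the trace replaces the dimension. Such a version is due to Cohen, Nelson and Woodruff \cite{CNW}. We include a proof, based on the online barrier argument of \cite{CMP}, because Section~\ref{sec:impl} uses its details.

\begin{lemma}\label{lem:bss}
Let $b_1,\dots,b_N\in\R^d$ be nonzero, with $\sum_ib_ib_i^\top\le2I$, and let $0<\epsilon<1$. There are random weights $0\le y_i\le\max\{1,\epsilon^2/|b_i|^2\}$ that satisfy $\norm{\sum_i(y_i-1)b_ib_i^\top}\le3\epsilon$ in every outcome, and $\mathbb P(y_i\ne0)\le8|b_i|^2/\epsilon^2$.
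\end{lemma}
\begin{proof}
Let $\xi_i$ be independent and uniform on $[0,1]$, and let $X_0^\pm=\epsilon I$. Successively put
\[
h_i^\pm=b_i^\top(X^\pm_{i-1})^{-1}b_i,\qquad p_i=\min\{1,4(h_i^++h_i^-)/\epsilon\},\qquad y_i=p_i^{-1}\mathbf 1_{\xi_i\le p_i},
\]
and $X_i^\pm=X_{i-1}^\pm+\zeta_i^\pm b_ib_i^\top$, where $\zeta_i^\pm=\epsilon\pm(1-y_i)$. Dropping indices, one step changes $X^{-1}$ by
\[
-\frac{\zeta}{1+\zeta h}X^{-1}bb^\top X^{-1}.
\]
If $p=1$, then $\zeta=\epsilon>0$. If $p<1$, then $h\le\epsilon p/4$ and $|\zeta|\le2/p$, so $|\zeta|h\le1/2$. In this case, conditionally on the past, $\E\zeta=\epsilon$ and $\E\zeta^2\le1/p$, whence
\[
\E\frac\zeta{1+\zeta h}\ge\E\zeta-2h\E\zeta^2>0.
\]
Thus $X_i^\pm$ stays positive definite and $\E(X_i^\pm)^{-1}\le\epsilon^{-1}I$. Positivity of $X_N^\pm$ gives the norm bound, and
\begin{equation}\label{eq:Ep}
\E p_i\le8|b_i|^2/\epsilon^2 .
\end{equation}
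Finally, $X_i^\pm\le X_i^++X_i^-\le6\epsilon I$, so $p_i\ge\min\{1,|b_i|^2/\epsilon^2\}$.
\end{proof}

\section{Abstract multilevel theory}\label{sec:abstract}

We number the levels from fine to coarse. Let $V_0=V,V_1,\dots,V_J=\{0\}$ be spaces with inner products $\langle\cdot,\cdot\rangle_k$ and norms $|\cdot|_k$, where $|\cdot|_0=\norm\cdot$. Given prolongations $P_k:V_{k+1}\to V_k$ and a number $\lambda_0>0$, put
\[
I_k=P_0\cdots P_{k-1},\qquad Q_k=I_k^*,\qquad\Pi_k=I_kQ_k,\qquad\lambda_k=(3/4)^k\lambda_0 .
\]
The operators $\Pi_k$ need not be projections. We assume, on every level, contractivity, an approximation property and an inverse inequality:
\begin{align}
|P_kv|_k&\le|v|_{k+1},&&v\in V_{k+1},\tag{A.1}\label{A1}\\
\norm u^2-|Q_ku|_k^2&\le C_1\lambda_k^{-\alpha}\norm u_\alpha^2,&&u\in V,\tag{A.2}\label{A2}\\
\norm{I_kv}_\alpha^2&\le C_1\lambda_k^\alpha|v|_k^2,&&v\in V_k.\tag{A.3}\label{A3}
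\end{align}
The additive operator is
\begin{equation}\label{eq:B}
B_f=\sum_{k=0}^{J-1}f(\lambda_k)I_k(I-P_kP_k^*)Q_k=\sum_{k=0}^{J-1}f(\lambda_k)(\Pi_k-\Pi_{k+1}).
\end{equation}
Differences of approximate projections were used for the same purpose in \cite{BPV}.

\begin{theorem}\label{thm:abstract}
Under \eqref{A1}--\eqref{A3} there is a constant $K$, depending only on $\sigma$ and $C_1$, such that $K^{-1}f(A)\le B_f\le Kf(A)$ for all $f\in\F_\sigma$.
\end{theorem}
\begin{proof}
By \eqref{A1} the operators $\Delta_k=\Pi_k-\Pi_{k+1}$ are semidefinite, and their sum is $I$. Assumptions \eqref{A2} and \eqref{A3} give
\[
\Delta_k\le I-\Pi_{k+1}\le C_1(A/\lambda_{k+1})^\alpha,\qquad\Delta_k\le\Pi_k\le C_1(A/\lambda_k)^{-\alpha}.
\]
Hence $\Delta_k\le3C_1\psi(A/\lambda_k)^\alpha$ by Lemma~\ref{lem:min}, and \eqref{eq:sum} gives the upper bound. It holds for $1/f$ as well. Therefore
\[
(u,v)^2=\Big(\sum_k(\Delta_ku,v)\Big)^2\le(B_fu,u)(B_{1/f}v,v)\le K(B_fu,u)(f(A)^{-1}v,v).
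\]
The choice $v=f(A)u$ gives the lower bound.
\end{proof}

\section{Preconditioner for the fractional graph Laplacian}\label{sec:hier}

We now construct a hierarchy of linear size that satisfies \eqref{A1}--\eqref{A3}. The idea is to remove vertices of high frequency $d_x/m_x$ and to pass their mass to the remaining vertices by a short random walk. Elimination by frequency is familiar from circuit reduction \cite{Sheehan}, and Markov transfer operators between Schur complements appear in \cite{ACGM}. Our prolongations are a form of multipass interpolation improved by Jacobi steps \cite{Stuben}.

\subsection{Construction of the hierarchy}
The selection of vertices combines the greedy arguments of \cite{KOSZW} and \cite{CL}.

\begin{lemma}\label{lem:coarsen}
Given a graph form and a set $\Hot$ of vertices other than $o$, one can find in linear time disjoint sets $F_1,F_2,F_3\subset\Hot$ with the following properties. Let $F$ be their union and $F_0\ni o$ its complement.
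\begin{enumerate}
\item[(a)] $\#F\ge\#\Hot/4$.
\item[(b)] If $x\in F_i$ with $i\ge1$, then $w(x,F_0\cup\dots\cup F_{i-1})\ge d_x/4$.
\item[(c)] If $x\in\Hot\setminus F$, then $w(x,F)\ge d_x/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order $\Hot$. Give each vertex in turn one of two colors, so that at most half of its weight to earlier vertices goes to its own color. Do the same in reverse order. Each $x$ then has weight at most $d_x/2$ to vertices with the same pair of colors. Let $F_3$ be the largest of the four classes. This gives (a), and (b) for $i=3$.

Let $S$ initially be the complement of $\Hot$. Scan $\Hot\setminus F_3$. Place $x$ in $F_2$ if $w(x,S)\ge d_x/4$, and otherwise add it to $S$. Then scan the added vertices in reverse order. Move $x$ from $S$ to $F_1$ if it has weight at least $d_x/4$ to the vertices that were added after it and remain in $S$. At the end $S=F_0$, and (b) holds. An added vertex that remains failed both tests, so $w(x,F_0)<d_x/2$. This is (c).
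\end{proof}

The construction has three parameters. The numbers $\gamma\in(0,1/2]$ and $r\in\mathbb N$ are absolute constants, fixed in Lemma~\ref{lem:inv}. The accuracy $\epsilon$ is any number in $(0,\epsilon_0]$, where $\epsilon_0$ is small and depends only on $\sigma$. \emph{No constant $C$ below depends on $\epsilon$.} Put $\lambda_0=\kappa/\epsilon$, and
\[
\mu_k=\begin{cases}\gamma\lambda_k,&r\mid k,\\ \lambda_k/2,&\text{otherwise},\end{cases}
\qquad q_k(u)=\lambda_k^{-1}\norm u_1^2+\lambda_k^{-\theta}\norm u_\theta^2 .
\]
The form $q_k$ measures the errors committed on level $k$. For $j\le k$ and $c>0$ it satisfies
\begin{equation}\label{eq:q}
q_j\le(3/4)^{(k-j)\theta}q_k,\qquad q_k(u)\le c\norm u^2+C_c\lambda_k^{-1}a(u),
\end{equation}
where $C_c$ depends only on $c$. For $c=1$ we may take $C_c=2$.

Level $k$ consists of a set $\N_k\subset\N$ of $n_k$ vertices, with masses $m^k_x$, starting from $\N_0=\N$ and $m^0=m$. The space $V_k=\R^{\N_k}$ has the inner product $\langle u,v\rangle_k=\sum_xm_x^ku_xv_x$. Forms and operators on $V_k$ act on $u\in V$ through its restriction to $\N_k$.

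Let $H_k:V_k\to V$ be the extension of least energy, and let $s_k(v)=a(H_kv)$ be the Schur complement. It is a graph form, and $s_k(v,u)=a(H_kv,u)$ for $u\in V$. Let $a_k$ be any graph form on $V_k$ with
\begin{equation}\label{eq:ak}
|a_k(v)-s_k(v)|\le\epsilon s_k(v),
\end{equation}
with $a_0=a$. For existence one may take $a_k=s_k$. On level $k$, the symbols $w_{xy}$ and $d_x$ refer to $a_k$.

Let $\tau_k$ be the trace of $s_k$ with respect to the inner product $\lambda_kq_k$ on $V$. If $b$ is the form of a subset of the edges of $a_k$, then $b\le2s_k\le2\lambda_kq_k$. Apply Lemma~\ref{lem:bss} to its edges, in a basis that is orthonormal for $\lambda_kq_k$. This gives a reweighted subgraph $\tilde b$ such that
\begin{equation}\label{eq:sparse}
|\tilde b(u)-b(u)|\le\epsilon\lambda_kq_k(u)\quad(u\in V),\qquad\tilde b\text{ has at most }C\tau_k/\epsilon^2\text{ edges}.
\end{equation}

Put $\rho=(1-5^{-3})^{1/3}$, and let $\nu$ be the least integer with $\rho^\nu\le\epsilon$. The next level is obtained in four steps.
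\begin{enumerate}
\item Apply Lemma~\ref{lem:coarsen} to $a_k$ and $\Hot_k=\{x\in\N_k:d_x>\mu_km_x^k\}$. Set $\N_{k+1}=\N_k\setminus F$.
\item Let $b_k$ be the form of the edges meeting $F$. Divide these edges into nine groups, according to the layers $F_i,F_j$ of their endpoints, and apply \eqref{eq:sparse} to each group. Call the sum $\tilde b_k$, with weights $\tilde w_{xy}$ and degrees $\tilde d_x$.
\item From $x\in\N_k$, walk with probabilities $\tilde w_{xy}/\tilde d_x$ until $F_0$ is reached. If this has not happened after $\nu$ steps, condition each further step on entering a lower layer. At most three such forced steps occur.
\item Let $(P_kv)_x$ be the expected value of $v$ at the end of this walk. Let $m^{k+1}$ be the distribution of the endpoint on $\N_{k+1}$ when the starting point has distribution $m^k$.
\end{enumerate}

Joining the walks gives a Markov chain $X_0,X_1,\dots$, absorbed at $o$, such that $X_k$ has distribution $m^k$ on $\N_k$. In this section and the next, $\E$ denotes integration over its paths; the total mass need not be one. On $\N$ and $\N_k$, respectively,
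\begin{equation}\label{eq:cond}
I_kv=\E[v(X_k)\mid X_0],\qquad Q_ku=\E[u(X_0)\mid X_k].
\end{equation}

\subsection{Verification of the assumptions}

\begin{lemma}\label{lem:inv}
There are absolute constants $\beta,\gamma,r$, with $32(1+\beta)^2\gamma=1$, such that the construction is well defined and, for every $k$,
\begin{align}
d_x&\le\lambda_km_x^k,&&x\in\N_k,\label{eq:I}\\
\E|u(X_0)-u(X_k)|^2&\le\beta_k^2q_k(u),&&u\in V.\label{eq:J}
\end{align}
Here $\beta_k\le\beta\gamma^{-1/2}$ for all $k$, and $\beta_k\le\beta$ if $r\mid k$. Moreover,
\begin{equation}\label{eq:H}
\norm u^2\le C\big(|u|_k^2+\lambda_k^{-1}a(u)\big),\qquad\norm{H_kv}^2+q_k(H_kv)\le C|v|_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $C_0$ be the absolute constant in \eqref{eq:step} below, which depends on neither $\gamma$ nor $r$. Define
\[
\beta_k=C_0\sum_{j<k}(\lambda_j/\mu_j)^{1/2}(3/4)^{(k-j)/4},\qquad\beta=3C_0\sum_{i\ge1}(3/4)^{i/4}.
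\]
This fixes $\gamma$, and $\beta_k\le\beta\gamma^{-1/2}$. Choose $r$ so that $C_0\gamma^{-1/2}\sum_{i\ge1}(3/4)^{ri/4}\le\beta/3$. Then $\beta_k\le\beta$ when $r\mid k$.

Both \eqref{eq:I} and \eqref{eq:J} hold for $k=0$. Suppose they hold on level $k$. By \eqref{eq:J},
\begin{equation}\label{eq:masses}
\big|\,\norm u-|u|_k\big|\le\beta_kq_k(u)^{1/2}.
\end{equation}
Together with \eqref{eq:q} for a small $c$, this gives the first part of \eqref{eq:H}. By \eqref{eq:I} we have $s_k(v)\le2a_k(v)\le4\lambda_k|v|_k^2$, and the second part follows.

Let $e_x\in V_k$ be the indicator of $x\in\Hot_k$, and test \eqref{eq:sparse} with $H_ke_x$. The weight at $x$ of each of the nine groups changes by at most $C\epsilon\lambda_km_x^k\le C\epsilon d_x/\gamma$. For small $\epsilon_0$, therefore,
\begin{equation}\label{eq:degrees}
\begin{aligned}
&0.9d_x\le\tilde d_x\le1.1d_x,\quad\tilde w(x,F_0\cup\dots\cup F_{i-1})\ge\tilde d_x/5,&&x\in F_i,\ i\ge1,\\
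&\tilde w(x,F)\ge0.45d_x,&&x\in\Hot_k\setminus F.
\end{aligned}
\end{equation}
In particular, the walk is well defined.

We next verify \eqref{eq:I} on level $k+1$. Masses of surviving vertices do not decrease. Their degrees increase by at most the factor $(1+\epsilon)/(1-\epsilon)$, because $s_{k+1}(e_x)\le s_k(e_x)$. This settles the vertices outside $\Hot_k$. For $x\in\Hot_k\setminus F$, the first step of the walk already gives
\[
m_x^{k+1}\ge m_x^k+\sum_{y\in F}\frac{m_y^k}{\tilde d_y}\tilde w_{yx}\ge\frac{d_x}{\lambda_k}\Big(1+\frac{0.45}{1.1}\Big)\ge\frac{1.4\,d_x}{\lambda_k}.
\]
Since $1.4>4/3$, the claim follows.

Finally, let $W=(\tilde w_{xy}/\tilde d_x)_{x,y\in F}$. By \eqref{eq:degrees} the row sums of $W^3$ are at most $\rho^3$, so those of $W^i$ are at most $2\rho^i$. On $F$ we have $m^k_x\le2\tilde d_x/\mu_k$. By reversibility, the mass at $y\in F$ after $i$ unforced steps is at most
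\[
\frac2{\mu_k}\sum_{x\in F}\tilde d_x(W^i)_{xy}=\frac{2\tilde d_y}{\mu_k}\sum_{x\in F}(W^i)_{yx}\le\frac{4\rho^i\tilde d_y}{\mu_k}.
\]
The integral of the squared increment of $u$ in the next step is thus at most $8\rho^i\tilde b_k(u)/\mu_k$. A forced step has probabilities at most five times the unforced ones, so the same bound holds for all steps with an extra factor $5^3$. We add the increments by Minkowski's inequality and use $\tilde b_k\le3\lambda_kq_k$. For any number $\nu\ge0$ of unforced steps this yields
\begin{equation}\label{eq:step}
\E|u(X_k)-u(X_{k+1})|^2\le C_0^2(\lambda_k/\mu_k)\,q_k(u).
\end{equation}
Minkowski's inequality, \eqref{eq:q} and $\theta>1/2$ now give \eqref{eq:J} on level $k+1$.
\end{proof}

The next lemma shows that the interpolation errors do not accumulate in the norm of order $\alpha$.

\begin{lemma}\label{lem:bern}
For $v\in V_k$ we have $\norm{I_kv-H_kv}_\alpha\le C\epsilon\lambda_k^{\alpha/2}|v|_k$.
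\end{lemma}
\begin{proof}
We first consider one level. Let $v\in V_{k+1}$ and $u=H_{k+1}v$. The difference $P_kv-u\in V_k$ is supported in $F$, and we claim that
\begin{equation}\label{eq:one}
|P_kv-u|_k\le C\epsilon\,q_k(u)^{1/2}.
\end{equation}
Let $e^i$ denote this difference when the walk has $i$ unforced steps. Conditioning on the first step gives, on $F$,
\[
e^{i+1}=We^i-\varrho,\qquad\varrho_x=\tilde d_x^{-1}\sum_y\tilde w_{xy}(u_x-u_y).
\]
If $z\in V_k$ is supported in $F$, then $b_k(u,z)=a_k(u,z)$. Also $s_k(u,z)=a(u,H_kz)=0$, because $H_kz$ vanishes on $\N_{k+1}$. By \eqref{eq:ak}, \eqref{eq:sparse} and \eqref{eq:H},
\[
\sum_{x\in F}\tilde d_x\varrho_xz_x=(\tilde b_k-b_k)(u,z)+(a_k-s_k)(u,z)\le C\epsilon\lambda_kq_k(u)^{1/2}|z|_k .
\]
Since $\tilde d_x\simeq\lambda_km_x^k$ on $F$, we get $|\varrho|_k\le C\epsilon q_k(u)^{1/2}$. Jensen's inequality and \eqref{eq:step} with $\nu=0$ give $|e^0|_k\le Cq_k(u)^{1/2}$. The matrix $W$ is self-adjoint for the weights $\tilde d$, with spectral radius at most $\rho$. Hence $|e^\nu|_k\le C(\rho^\nu+\epsilon)q_k(u)^{1/2}$, which proves \eqref{eq:one}.

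Now let $v_k=v\in V_k$. For $j<k$ put $v_j=P_jv_{j+1}$, and for $j\le k$ put $u_j=H_jv_j$. Then $u_0=I_kv$ and $u_j-u_{j+1}=H_j(P_jv_{j+1}-u_{j+1})$. By \eqref{eq:H} and \eqref{eq:one},
\[
\norm{u_j-u_{j+1}}^2+q_j(u_j-u_{j+1})\le C\epsilon^2q_j(u_{j+1}).
\]
With \eqref{eq:q} this implies
\[
q_j(u_j)^{1/2}\le(1+C\epsilon)(3/4)^{\theta/2}q_{j+1}(u_{j+1})^{1/2},
\]
and the recursion starts from $q_k(u_k)\le C|v|_k^2$. Since $\norm z_\alpha^2\le\lambda_j^\alpha(\norm z^2+q_j(z))$ for all $z\in V$, we obtain
\[
\norm{u_j-u_{j+1}}_\alpha\le C\epsilon\lambda_k^{\alpha/2}\big[(1+C\epsilon)(3/4)^{(\theta-\alpha)/2}\big]^{k-j}|v|_k .
\]
For small $\epsilon_0$ the bracket is bounded by a constant less than one. Summation over $j$ finishes the proof.
\end{proof}

\subsection{Size of the hierarchy}
A vertex can keep acquiring mass and stay just below the threshold $\lambda_k/2$ for many levels. The lower threshold on every $r$th level controls the number of such vertices.

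\begin{lemma}\label{lem:size}
There is a first level $J$ with $\N_J=\emptyset$ and $\lambda_J<1$. It satisfies $J\le C\log(2n\kappa/\epsilon)$, and $\sum_{k\le J}\tau_k\le Cn$.
\end{lemma}
\begin{proof}
Let $(\omega_i,\phi_i)$ be orthonormal eigenpairs of $A$, and let $N(t)=\#\{i:\omega_i\le t\}$. Suppose that $r\mid k$. If $v\in V_k$ vanishes on $\Hot_k$ and $u=H_kv$, then $a(u)\le4\gamma\lambda_k|v|_k^2$. By \eqref{eq:masses} and \eqref{eq:q},
\[
|v|_k\le(1+\beta)\norm u+\beta\sqrt{8\gamma}\,|v|_k\le(1+\beta)\norm u+\tfrac12|v|_k .
\]
Thus $a(u)\le16\gamma(1+\beta)^2\lambda_k\norm u^2\le\lambda_k\norm u^2$. The min--max principle gives $n_k-\#\Hot_k\le N(\lambda_k)$. By Lemma~\ref{lem:coarsen}(a),
\begin{equation}\label{eq:excess}
n_k-N(\lambda_k)\le4(n_k-n_{k+1}),\qquad r\mid k.
\end{equation}
Once $\lambda_k<1$, a quarter of the vertices therefore disappear in every $r$ levels. This bounds $J$. For $r\mid k$ and $k\le j<k+r$, inequality \eqref{eq:excess} gives
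\[
n_j-N(\lambda_j)\le4(n_k-n_{k+1})+N(\lambda_k)-N(\lambda_{k+r}).
\]
Summing, we find
\begin{equation}\label{eq:excesssum}
\sum_{j<J}\big(n_j-N(\lambda_j)\big)\le5rn .
\end{equation}

Now fix any $k$, and put $x_i=\omega_i/\lambda_k$ and $c_i=s_k(\phi_i)/\omega_i\in[0,1]$. The map $u\mapsto H_ku$ is an $a$-orthogonal projection of rank $n_k$, so $\sum_ic_i=n_k$. The function $z=\phi_i-H_k\phi_i$ vanishes on $\N_k$. By \eqref{eq:H},
\[
a(z)=a(\phi_i,z)\le\omega_i\norm z\le C\omega_i\lambda_k^{-1/2}a(z)^{1/2}.
\]
Hence $1-c_i=a(z)/\omega_i\le Cx_i$, and
\[
\sum_{x_i>1}c_i=n_k-N(\lambda_k)+\sum_{x_i\le1}(1-c_i)\le n_k-N(\lambda_k)+C\sum_{x_i\le1}x_i .
\]
Consequently
\[
\tau_k=\sum_i\frac{c_ix_i}{x_i+x_i^\theta}\le n_k-N(\lambda_k)+C\sum_{x_i\le1}x_i^{1-\theta}.
\]
When the last term is summed over $k$, each eigenvalue contributes a convergent geometric series, because $\theta<1$. Together with \eqref{eq:excesssum} and $\tau_J=0$, this proves the lemma.
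\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:main}
Let $0<\sigma<1$. For every positive definite graph form on $n$ vertices and all positive masses there is a hierarchy, stored in $Cn$ numbers, such that the operator \eqref{eq:B} satisfies
\[
C^{-1}f(A)\le B_f\le Cf(A)\qquad\text{for all }f\in\F_\sigma .
\]
It can be applied with $Cn$ arithmetic operations and evaluations of $f$. The constant $C$ depends only on $\sigma$.
\end{theorem}
\begin{proof}
Take $\epsilon=\epsilon_0$. Assumption \eqref{A1} is Jensen's inequality. By \eqref{eq:cond} and \eqref{eq:J},
\begin{equation}\label{eq:jackson}
((I-\Pi_k)u,u)=\min_{v\in V_k}\E|u(X_0)-v(X_k)|^2\le Cq_k(u).
\end{equation}
We also have $0\le I-\Pi_k\le I$ and $\min\{1,x+x^\theta\}\le2x^\alpha$, so Lemma~\ref{lem:min} gives \eqref{A2}. By \eqref{eq:H}, $\norm{H_kv}_\alpha^2\le C\lambda_k^\alpha|v|_k^2$, and Lemma~\ref{lem:bern} gives \eqref{A3}. The spectral equivalence follows from Theorem~\ref{thm:abstract}.

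Call a vertex active on level $k$ if it meets an edge of $\tilde b_k$. The operators $P_k$ and $P_k^*$ leave all other entries unchanged, and $I-P_kP_k^*$ has zero rows and columns there. Each of $P_k$ and $P_k^*$ is applied by $\nu+3$ sweeps over the edges of $\tilde b_k$.

We evaluate \eqref{eq:B} in place. On the way down, we store the active entries of $f(\lambda_k)(I-P_kP_k^*)v$ and overwrite $v$ by $P_k^*v$. On the way up, we apply $P_k$ and add the stored entries. Levels without edges are neither stored nor visited. By \eqref{eq:sparse} and Lemma~\ref{lem:size}, the total work is at most $C\nu\epsilon^{-2}n$.
\end{proof}

\section{Preconditioner with condition number close to one}\label{sec:sharp}

Level $k$ represents frequencies far below $\lambda_k$ accurately. We can therefore sharpen Theorem~\ref{thm:main} by smoothers that act on those frequencies. Let $0<\eta\le\epsilon_0^{1/2}$, build the hierarchy with $\epsilon=\eta^2$, and put $t_k=\eta\lambda_k$.

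Apply \eqref{eq:sparse} to all the edges of $a_k$. The result is a graph form $\tilde a_k$ with at most $C\tau_k/\epsilon^2$ edges. By \eqref{eq:ak} and \eqref{eq:H},
\begin{equation}\label{eq:atilde}
|\tilde a_k(u)-s_k(u)|\le2\epsilon\lambda_kq_k(u),\qquad|\tilde a_k(v)-s_k(v)|\le C\epsilon\lambda_k|v|_k^2
\end{equation}
for $u\in V$ and $v\in V_k$. Define $A_k$ by $\langle A_kv,z\rangle_k=\tilde a_k(v,z)$. For small $\epsilon_0$, its spectrum lies in $[0,5\lambda_k]$. We first compare resolvents.

\begin{lemma}\label{lem:res}
Let $t=t_k$, $T=t(A+t)^{-1}$ and $T_k=t(A_k+t)^{-1}$. Then
\begin{gather}
\norm{I_kT_k-TI_k}+\norm{(I-\Pi_k)T}\le C\eta^{1/4},\label{eq:res1}\\
Z_k:=I_kT_k(I-T_k)Q_k\le C\psi(A/t)^\alpha.\label{eq:res2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:cond} and \eqref{eq:J}, and by \eqref{eq:H} and \eqref{eq:atilde}, we have
\begin{gather}
\norm{I_ku-u}^2+|Q_ku-u|_k^2\le Cq_k(u),\qquad u\in V,\label{eq:near}\\
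\norm{H_kv}^2+t^{-1}a(H_kv)\le C\langle T_k^{-1}v,v\rangle_k,\qquad v\in V_k.\label{eq:Ht}
\end{gather}
Let $u\in V$ and $v\in V_k$ be unit vectors, and put $y=Tu$ and $z=H_kT_kv$. Then $\norm y^2+a(y)/t\le1$, and $\norm z^2+a(z)/t\le C$ by \eqref{eq:Ht}. Thus $q_k(y)+q_k(z)\le C\eta^\theta\le C\eta^{1/2}$. By \eqref{eq:near} and the resolvent equations,
\begin{align*}
(I_kT_kv,u)&=(z,u)+O(\eta^{1/4})=(z,y)+t^{-1}s_k(z,y)+O(\eta^{1/4}),\\
(TI_kv,u)&=\langle v,y\rangle_k+O(\eta^{1/4})=\langle z,y\rangle_k+t^{-1}\tilde a_k(z,y)+O(\eta^{1/4}).
\end{align*}
The first terms on the right differ by $\E[(zy)(X_0)-(zy)(X_k)]$, which is $O(\eta^{1/4})$ by \eqref{eq:J}. The second terms differ by $O(\epsilon/\eta)$, by \eqref{eq:atilde}. In addition, \eqref{eq:jackson} gives $\norm{(I-\Pi_k)y}^2\le Cq_k(y)$. This proves \eqref{eq:res1}.

Next we use the identity
\[
\langle(I-T_k)v,v\rangle_k=\min_{z\in V_k}\big(|v-z|_k^2+t^{-1}\tilde a_k(z)\big).
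\]
Take $v=Q_ku$, and let $z$ be the restriction of $u$. By \eqref{eq:near} and \eqref{eq:atilde}, the result is at most $Cq_k(u)+a(u)/t$. Hence $Z_k\le C(A/t+(A/t)^\theta)$.

On the other hand, Lemma~\ref{lem:bern} and \eqref{eq:Ht} give $\norm{I_kv}_\alpha^2\le Ct^\alpha\langle T_k^{-1}v,v\rangle_k$. By duality, $Z_k\le I_kT_kQ_k\le C(A/t)^{-\alpha}$. Lemma~\ref{lem:min} now gives \eqref{eq:res2}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\sigma<1$ and $0<\delta<1$. For every positive definite graph form on $n$ vertices and all positive masses there is a hierarchy, stored in $Cn\delta^{-C}$ numbers, with the following property. Let $f$ be a real, locally Lipschitz function on $(0,\infty)$. There are polynomials $p_k$ with $p_k(0)=0$ such that
\[
B_f=\sum_{k=0}^JI_kp_k(A_k)Q_k
\]
satisfies
\begin{equation}\label{eq:sharp}
|((B_f-f(A))u,v)|\le\delta\,(g_1(A)u,u)^{1/2}(g_2(A)v,v)^{1/2},\qquad u,v\in V,
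\end{equation}
for all $g_1,g_2\in\F_\sigma$ with $\max\{|f(x)|,|xf'(x)|\}\le\sqrt{g_1(x)g_2(x)}$ almost everywhere. The polynomials can be computed, and $B_f$ applied, with $Cn\delta^{-C}$ operations and evaluations of $f$. The constant $C$ depends only on $\sigma$.
\end{theorem}
\begin{proof}
Put $g=\sqrt{g_1g_2}\in\F_\sigma$. Let $\chi$ be the hat function in the variable $\log x$ with $\chi(1)=1$ and support $[3/4,4/3]$. Set $f_k(x)=f(x)\chi(x/t_k)$. Since $t_0\ge\kappa$ and $t_J<1$, we have $f(A)=\sum_{k=0}^Jf_k(A)$.

Fix $k$ and use the notation of Lemma~\ref{lem:res}. We can write $f_k(x)=g(t)h(t/(x+t))$, where $h$ is supported in $[3/7,4/7]$ and has Lipschitz constant at most $C$. Consider
\[
D=I_kh(T_k)Q_k-h(T).
\]
By Jackson's theorem, a polynomial $p$ of degree $d$ approximates $h$ on $[0,1]$ within $C/d$. Its Chebyshev coefficients are bounded by $C$. By the three-term recurrence, the $j$th Chebyshev polynomial magnifies the first error in \eqref{eq:res1} by at most $Cj^2$. Thus $\norm{I_kp(T_k)-p(T)I_k}\le Cd^3\eta^{1/4}$. Also $\norm{h(T)(I-\Pi_k)}\le C\norm{T(I-\Pi_k)}$. The choice $d\simeq\eta^{-1/16}$ gives $\norm D\le C\eta^{1/16}$.

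Let $\Psi_k=\psi(A/t_k)$. Since $|h(y)|\le Cy(1-y)$, estimate \eqref{eq:res2} gives $\pm D\le C\Psi_k^\alpha$. Put $\sigma'=(\sigma+\alpha)/2$. The three-lines theorem, applied to $z\mapsto\Psi_k^{-z}D\Psi_k^{-z}$, combines the two bounds into
\begin{equation}\label{eq:D}
\pm D\le C\eta^c\,\Psi_k^{\sigma'},\qquad c=(1-\sigma'/\alpha)/16 .
\end{equation}

The function $y\mapsto f_k(ty)/y$ has Lipschitz constant at most $Cg(t)$. A linear Jackson approximation of degree $C\eta^{-4}$, computed from point values of $f$, has error at most $C\eta^3g(t)$ on $[0,5/\eta]$. Multiplying by $y$, we obtain a polynomial $p_k$ with $p_k(0)=0$ and
\[
|p_k(x)-f_k(x)|\le C\eta\,g(t)\frac{xt}{(x+t)^2},\qquad0\le x\le5\lambda_k .
\]
Therefore $\pm I_k(p_k-f_k)(A_k)Q_k\le C\eta g(t)Z_k$. With \eqref{eq:res2} and \eqref{eq:D}, this yields
\[
|((B_f-f(A))u,v)|\le C\eta^c\sum_k\big(g_1(t_k)\Psi_k^{\sigma'}u,u\big)^{1/2}\big(g_2(t_k)\Psi_k^{\sigma'}v,v\big)^{1/2}.
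\]
The Cauchy--Schwarz inequality and \eqref{eq:sum} give \eqref{eq:sharp}, once $\eta$ is a small multiple of $\delta^{1/c}$.

Because $p_k(0)=0$, the smoother reads and writes only the endpoints of edges of $\tilde a_k$. The in-place evaluation in Theorem~\ref{thm:main} therefore applies. By Lemma~\ref{lem:size}, the total cost is at most $C\eta^{-C}\sum_k\tau_k\le Cn\delta^{-C}$.
\end{proof}

\begin{rem}
For $g_1=g_2=f\in\F_\sigma$ we obtain $(1-\delta)f(A)\le B_f\le(1+\delta)f(A)$. The choice $g_1=g_2=1$ gives the operator norm estimate for Mikhlin multipliers. It applies, for example, to $e^{-tA}$ for all $t>0$, and to $\cos(\log A)$.
\end{rem}

\begin{rem}
Take $f=x^{-s}$, $g_1=x^{b-s}$ and $g_2=x^{-b-s}$, with $|s|+|b|\le\sigma$. Then
\[
(1-\delta)\norm u_{b-s}\le\norm{B_fu}_{b+s}\le(1+\delta)\norm u_{b-s}.
\]
So these operators may be composed like the exact powers, as long as all orders stay in $[-\sigma,\sigma]$. A property of this type is assumed in \cite[Section~5]{BKM}, for a different operator and at the endpoint $b+s=1$.
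\end{rem}

\section{Implementational concerns}\label{sec:impl}

Let $\mat M_k$, $\mat P_k$ and $\mat I_k$ be the matrices of the masses and prolongations. The matrix of \eqref{eq:B} that maps residuals to nodal values is
\[
\mat B_f=B_f\mat M^{-1}=\sum_kf(\lambda_k)\,\mat I_k\big(\mat M_k^{-1}-\mat P_k\mat M_{k+1}^{-1}\mat P_k^\top\big)\mat I_k^\top .
\]
It remains to compute the hierarchy without dense linear algebra. We use two known algorithms for a positive definite graph form with matrix $\mat K$. They fail with probability at most $p$. Their running times are $\nnz(\mat K)$ times a polynomial in $\log(n/p)$ and, for the first, in $1/\epsilon$.
\begin{enumerate}
\item[(T1)] For any vertex subset, one can compute a graph form within relative error $\epsilon$ of the Schur complement on that subset \cite[Theorem~2.2]{DKPRS}.
\item[(T2)] One can construct a matrix $\mat Z$, in factored form, such that $\mat Z^\top\mat Z$ and $\mat K^{-1}$ are spectrally equivalent with absolute constants. Both $\mat Z$ and $\mat Z^\top$ can be applied within the same time bound \cite{KS}.
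\end{enumerate}
Both are stated in the references for connected Laplacians, and we apply them on $\N\cup\{o\}$.

We also need a fast form of Lemma~\ref{lem:bss}. Linear-size sparsification in nearly linear time is due to Lee and Sun \cite{LS}, and \cite{JRT} obtains it by optimization over a box. The following argument, in the same spirit, gives the bound in terms of the trace.

\begin{lemma}\label{lem:fast}
Let $b_1,\dots,b_N\in\R^d$ satisfy $\sum_ib_ib_i^\top\le I$. Suppose that $[b_1,\dots,b_N]$ and its transpose can be applied in $\mathcal T\ge N+d$ operations. Let $0<\epsilon<1$ and $\ell\ge\log(4Nd)$. With probability at least $1-e^{-\ell}$, one can find in $C\mathcal T(\ell/\epsilon)^C$ operations weights $y_i\ge0$ with $\norm{\sum_i(y_i-1)b_ib_i^\top}\le\epsilon$, at most $C\epsilon^{-2}\sum_i|b_i|^2$ of which are nonzero.
\end{lemma}
\begin{proof}
Here ``with high probability'' means with failure probability $e^{-C\ell}$ for a large $C$. By the Johnson--Lindenstrauss lemma, $C\ell\zeta^{-2}$ products with Gaussian vectors give all squared column norms of a matrix to relative error $\zeta$, with high probability.

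We describe one round, with accuracy $\epsilon\le1/100$. Its input is a family with $\sum_ib_ib_i^\top\le\frac32I$ and a known bound $\tau\ge\sum_i|b_i|^2$.

\emph{Sampling.} Compute numbers $l_i\in[|b_i|^2,2|b_i|^2]$. With $K=C\ell$, keep $b_i$ with probability $\pi_i=\min\{1,Kl_i/\epsilon^2\}$, and replace $b_i$ and $l_i$ by $\pi_i^{-1/2}b_i$ and $l_i/\pi_i$. By the matrix Bernstein inequality \cite{Tropp}, the sum changes by at most $\epsilon$ in norm, with high probability. The expected trace is unchanged, and the expected number of vectors is at most $2K\tau/\epsilon^2$. All remaining vectors satisfy $|b_i|^2\ge\epsilon^2/(2K)$.

\emph{A feasible convex problem.} Draw independent uniform $\xi_i\in[0,1]$, and let $S=\{i:\xi_i\le C'l_i/\epsilon^2\}$. For the analysis only, run the proof of Lemma~\ref{lem:bss} with the same $\xi_i$. Its weights lie in $[0,2K]$. Given the past, the expectation of $y_i\mathbf 1_{i\notin S}$ is at most one, and it vanishes unless $p_i>C'l_i/\epsilon^2$. By \eqref{eq:Ep}, this event has probability at most $8/C'$. The expectation of $\sum_{i\notin S}y_il_i$ is therefore at most $16\tau/C'$. Define
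\[
\Phi(y)=\norm{X(y)}+\frac{100}\tau\sum_{i\notin S}y_il_i,\qquad X(y)=\frac1\epsilon\sum_i(y_i-1)b_ib_i^\top .
\]
For a large absolute $C'$, Markov's inequality shows that, with probability at least $1/2$, both $\#S\le C\tau/\epsilon^2$ and $\min\Phi\le4$ on the box $0\le y_i\le2K$.

\emph{Solving it.} Replace $\norm X$ by $\lambda^{-1}\log\tr(e^{\lambda X}+e^{-\lambda X})$, with $\lambda=C\ell$. This changes $\Phi$ by at most $1/4$. The second derivative of this function in a direction $Y$ is at most $\lambda\norm Y^2$ \cite{Nesterov}. Along any chord of the box it is thus at most $\Gamma=\lambda(4K/\epsilon)^2$. The Frank--Wolfe method, with linear subproblems solved to additive error $\zeta$, has error at most $C\Gamma/j+\zeta$ after $j$ steps \cite{FG}.

On a box, the linear subproblem is solved by reading off the signs of the gradient. Apart from the explicit linear term, the gradient is the difference of the two vectors with entries
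\[
\frac{|e^{\pm\lambda X/2}b_i|^2}{\epsilon\,\tr(e^{\lambda X}+e^{-\lambda X})}.
\]
Each has $\ell^1$ norm at most $2/\epsilon$, so relative accuracy $\epsilon/(CK)$ suffices for $\zeta=1/4$. Since $\norm{\lambda X}\le C\ell^2/\epsilon$, Gaussian probes and Taylor polynomials provide this accuracy in $C\mathcal T(\ell/\epsilon)^C$ operations. Thus we find $y$ with $\Phi(y)\le\min\Phi+1$. The same probes evaluate $\Phi$ within $1/2$. After $C\ell$ independent attempts, with high probability, we have identified $S$ and $y$ with $\#S\le C\tau/\epsilon^2$ and $\Phi(y)\le6$.

\emph{Iteration.} Output the weighted vectors in $S$, and pass the vectors $\sqrt{y_i}\,b_i$, $i\notin S$, to the next round. The round has committed an error of at most $7\epsilon$, and the remaining trace is at most $\tau/8$.

For the $\epsilon$ of the statement, use accuracy $2^{-j}\epsilon/100$ in round $j\ge0$, starting from a bound $\tau\le2\sum_i|b_i|^2$. Round $j$ outputs at most $C2^{-j}\tau/\epsilon^2$ vectors. In round $j=\lceil\log_2K\rceil$, perform only the sampling step, repeated until the count is at most twice its expectation. This leaves at most $C\tau/\epsilon^2$ vectors, which we output. The errors sum to less than $\epsilon/2$, so the input condition holds in every round.
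\end{proof}

\begin{theorem}\label{thm:setup}
Suppose that $\mat A$, $\mat M$ and the spectral bounds $[1,\kappa]$ are given, and put $L=\log(4n\kappa)$. With probability at least $1-1/(2n)$, the hierarchy of Theorem~\ref{thm:main} can be computed in $C\nnz(\mat A)L^C$ operations, and that of Theorem~\ref{thm:sharp} in $C\nnz(\mat A)(L/\delta)^C$ operations.
\end{theorem}
\begin{proof}
There are $O(L+\log(1/\epsilon))$ levels. On each, (T1) applied to the original form gives $a_k$. Lemma~\ref{lem:coarsen} takes linear time, and the new masses need one application of $\mat P_k^\top$.

It remains to realize \eqref{eq:sparse}. Let $j_0\ge0$ be minimal with $2^{-j_0}\lambda_k\le1$. Splitting the sum where $2^{-j}\lambda_k\simeq x$ shows that
\[
\frac1{x+\lambda_k^{1-\theta}x^\theta}\simeq\sum_{j=0}^{j_0}\frac{2^{-j(1-\theta)}}{x+2^{-j}\lambda_k},\qquad x\ge1 .
\]
Apply (T2) to the matrices $\mat A+2^{-j}\lambda_k\mat M$, and stack the factors with weights $2^{-j(1-\theta)/2}$. This gives a matrix $\mat Z$ such that $(\mat Z^\top\mat Z)^{-1}$ is spectrally equivalent to the matrix of $\lambda_kq_k$. Now apply Lemma~\ref{lem:fast}, with accuracy $\epsilon/C$, to the vectors $C^{-1}\sqrt{w_{xy}}\,\mat Z(e_x-e_y)$, where $e_o=0$. Their squared norms sum to at most $C\tau_k$, and \eqref{eq:sparse} follows. A union bound over all calls completes the proof.
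\end{proof}

\section{Multidomain preconditioning}\label{sec:fem}

We return to interface problems. Let $\Gamma$ be a domain, surface or network with a shape-regular simplicial mesh. The mesh need not be quasi-uniform or obtained by refinement. On continuous piecewise linear functions, possibly with Dirichlet conditions, consider
\[
a_h(u,v)=\int_\Gamma K\nabla u\cdot\nabla v+c\,uv,\qquad m_h(u,v)=\int_\Gamma\varrho\,uv .
\]
The scalar coefficients $K>0$, $\varrho>0$ and $c\ge0$ are constant on each element and otherwise arbitrary. We assume that $a_h$ is positive definite. Let $A_h$ be its operator with respect to the lumped mass matrix $\mat M$.

\begin{corollary}\label{cor:fem}
There is one hierarchy for which $B_f\simeq f(A_h)$ for all $f\in\F_\sigma$. Its storage and application costs are linear in the number of nodes. The constants depend only on $\sigma$, the dimension and the shape regularity.
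\end{corollary}
\begin{proof}
On an element $E$ of diameter $h_E$, with vertices $x,y$,
\[
\int_E|\nabla u|^2\simeq|E|h_E^{-2}\sum_{x,y}(u_x-u_y)^2,\qquad\int_Eu^2\simeq|E|\sum_xu_x^2 .
\]
Identify the Dirichlet nodes with $o$. Then $a_h$ is equivalent to a graph form $a$, with constants independent of the coefficients; cf.\ \cite{BHV}. By the L\"owner--Heinz inequality, $A_h^\alpha\simeq A^\alpha$. The hierarchy for $a$ therefore satisfies \eqref{A1}--\eqref{A3} for $A_h$, and Theorem~\ref{thm:abstract} applies.
\end{proof}

With $\sigma=1/2$, the corollary gives preconditioners of linear cost for all three operators in \eqref{eq:models}, with $A=A_h$. The condition numbers are independent of $c_1$ and $c_2$, of the coefficients, of the mesh size and of the topology of $\Gamma$. A change of $c_1$ or $c_2$ alters only the scalars $f(\lambda_k)$. Whether such an operator represents the Schur complement of a particular coupled system uniformly is a separate question, which depends on the bulk problem.

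\begin{rem}
In \cite{BKM} the fractional matrix $\mat A_h^s$ is formed with the consistent mass matrix. For $0\le s\le1$ it is the weighted geometric mean of the mass and stiffness matrices, which is monotone in both \cite{KA}. Hence, for $0\le s\le\sigma$, the same hierarchy gives $B_{x^{-s}}\mat M^{-1}\simeq(\mat A_h^s)^{-1}$ and $\mat MB_{x^s}\simeq\mat A_h^s$, with constants as in Corollary~\ref{cor:fem}.
\end{rem}

\end{document}
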